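# The price of trimming in the normal mixture model: sharp exponents for truncated and censored data

Claude

*Autonomous unpublished manuscript*

**Summary.** A mixture of $k$ normal distributions on $\mathbb R^d$ is observed only inside a known set of probability at least $a$, where every component supplies a fixed minimum share of the data. We determine the power of $a$ that governs the loss of information. For truncated data, total variation errors inside the set are amplified by at most a constant times $a^{-(4k-2)}$. This holds for arbitrary means, covariance matrices and Borel sets. The constant is not explicit, but it is free of the dimension, and the exponent is exact. For fixed $k$ and $d$, the minimax risk on the worst set, with $N$ observations and contamination $\varepsilon$, has order $\min\{1,a^{-(4k-2)}(\varepsilon+N^{-1/2})\}$. Counting the trimmed points lowers the exponent to exactly $4k-3$. We prove this second result for $k\ge2$, fixed $d$, bounded parameters and sets, a small minimum share and no contamination. The main tool is a sharp, dimension-free inequality of Turán–Nazarov type for signed sums of normal densities.

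*Keywords:* Multivariate normal mixture model, trimming, censoring, truncation, identifiability, minimax rate, Turán–Nazarov inequality, Fisher information, maximum bias.

## 1. Introduction

Robust methods for mixtures often discard part of the sample and fit the model to what remains. We study the cost of this step in the multivariate normal mixture model $\{P_\theta\}$, with densities

$$f_\theta:=\sum_{i=1}^k\pi_i g_i. \tag{1}$$

Here $k$ is known, the $\pi_i$ are positive weights adding up to one, and $g_i$ is the density of $G_i=N(\mu_i,\Sigma_i)$ on $\mathbb R^d$.

Cuesta-Albertos, Matrán and Mayo-Iscar [4] select a small core of the data, require every component to be represented in it, and treat the other observations as censored. Their justification is that a mixture is determined by its density on any open set. A smaller core is more likely to be clean, but identifiability does not say how much precision is lost by shrinking it. Nor does it say how much is gained by counting the trimmed points.

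For one normal distribution the logarithm of a density ratio is a quadratic polynomial, so the Carbery–Wright inequality [3] applies. It underlies the results on truncated samples of Daskalakis et al. [5] and Kontonis et al. [9]. Liu et al. [10] obtain optimal results for truncation to a halfspace. For mixtures, Nagarajan and Panageas [12] analyze EM with two symmetric components, and Tai and Aragam [15] treat univariate location mixtures censored to an interval. We know of no work that finds the right dependence on the retained probability in model (1) with $k\geq2$.

We find that dependence, with matching upper and lower bounds. Under the restrictions of [4], truncation to a set of probability $a$ costs a factor $a^{-(4k-2)}$ in the worst case. No separation and no bounds on the parameters are needed. With bounded parameters and sets, fixed $d$ and $k\ge2$, censoring costs $a^{-(4k-3)}$ for the same number of retained points. In that setting, the count of the trimmed points is worth exactly one power of $a$.

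The analytic problem is to bound the set where a signed sum of $m$ normal densities is small. For exponentials of linear functions, the Turán–Nazarov lemma [13] does this with exponent $m-1$, and Nazarov, Sodin and Volberg [14] give a dimension-free version. We prove an inequality for quadratic exponents, with the sharp exponent $2m-2$.

That number comes from the count of real zeros due to Kalai, Moitra and Valiant [7, 11]. With complete data it shows that $4k-2$ moments identify a mixture. The recent preprints [19] and [20] give, respectively, a uniform comparison of moments and densities on bounded parameter sets, and the necessity of $4k-2$ moments. Our Lemma 6.3 is a relative of the comparison in [19]. The additional difficulty here is to preserve the exponent for arbitrary sets, for components on arbitrarily different scales, and in all dimensions.

Section 2 describes the setting and the estimator. Section 3 constructs the least favourable mixtures. Section 4 states the results and Section 5 discusses their limits. The proofs are in the Appendix.

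## 2. Assumptions and description of the procedure

We write $d_{TV}$ for total variation distance, $P^A$ for $P$ conditioned on $A$, $|E|$ for Lebesgue measure and $\|h\|_1$ for $\int|h|$. The positive constants $c,C$ may change from line to line. The symbol $\asymp$ means that the ratio of the two sides lies between two such constants.

### 2.1. Windows and restrictions

A *window* is a Borel set $A\subset\mathbb R^d$. For $0<a\le1$ and $0<u\le 1/(2k)$, let

$$\Theta(A,a,u):=\{\theta:\ P_\theta(A)\ge a,\ \ \pi_iG_i(A)\ge uP_\theta(A)\ \text{ for } i=1,\dots,k\}. \tag{2}$$

The ratio $\pi_iG_i(A)/P_\theta(A)$ is the mean posterior probability of component $i$ in the window. So the second condition is the population form of the impartial restrictions of [4]. Some such condition is necessary, because a component far from $A$ leaves almost no trace in the data.

We consider two sampling schemes.

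* *Truncated data.* We observe $N$ independent points from a law $Q$ with $d_{TV}(Q,P_\theta^A)\le\varepsilon$.
* *Censored data.* Of $n$ independent points from $P_\theta$, those in $A$ are observed and the others are counted.

The *bounded setting* adds the following requirements, for a fixed $R\ge2$: $\|\mu_i\|\le R$, the eigenvalues of $\Sigma_i$ lie in $[1/R,R]$, and $A\subset\overline B(0,R)$. We use it only where we say so.

### 2.2. The estimator

We use the minimum distance method of Yatracos [18]. Put $s_i=1$ for $i\le k$ and $s_i=-1$ for $k<i\le2k$. Let $\mathcal Y$ be the class of sets $\{\sum_{i\le 2k}s_ie^{q_i}>0\}$, where the $q_i$ are polynomials of degree at most two. For an integer $L$, let $\mathcal Y_L$ be the class of their rounded versions

$$\Big\{\sum_{i\le 2k}s_i\big\lfloor L\,e^{q_i-\max_lq_l}\big\rfloor>0\Big\}.$$

With truncated data and empirical law $Q_N$, the estimator $\hat\theta$ minimizes

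$$\sup_{B\in\mathcal C}|P_\theta^A(B)-Q_N(B)| \tag{3}$$

over $\Theta(A,a,u)$, up to an error $1/N$. The class $\mathcal C$ is either $\mathcal Y$ or $\mathcal Y_N$. With censored data and empirical law $P_n$, we minimize $\sup_{B\in\mathcal Y}|P_\theta(A\cap B)-P_n(A\cap B)|$, up to an error $\sqrt{a/n}$. In the bounded setting, the minimization respects the bounds.

## 3. The least favourable examples

Both examples are univariate, with window $A=[-\rho,\rho]$ and constants depending only on $k$. To pass to $\mathbb R^d$, append independent standard normal coordinates and use the window $[-\rho,\rho]\times A'$. We take $A'=\mathbb R^{d-1}$ in general. In the bounded setting $A'$ is the unit ball, and the constants then depend also on $d$.

**Example 3.1.** This is a moment matching construction, of the kind used for complete data in [6]. Fix distinct $b_1,\dots,b_k\in(1/3,1/2)$ and put $w_i=1/k$. The map
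$$(w,b)\mapsto\Big(\sum_iw_ib_i^r\Big)_{0\le r\le 2k-1}$$
has a nonsingular Jacobian there, by the confluent Vandermonde formula. Hence there is a smooth curve $(w(s),b(s))$ through this point along which the first $2k-1$ coordinates stay constant and the last increases by $s$. For $F_s(x):=\sum_iw_i(s)e^{-b_i(s)x^2}$ we get

$$\partial_sF_s(x)=-\frac{x^{4k-2}}{(2k-1)!}+O(x^{4k}).$$

Let $P_s$ be the mixture with density proportional to $F_s$. The derivative above is not a multiple of $F_s$. Therefore, for $0<s\le s_0$ and $\rho\le1$,

$$d_{TV}(P_s,P_0)\asymp s,\qquad P_s(A)\asymp\rho,\qquad \frac{dP_s^A}{dP_0^A}=1+O(s\rho^{4k-2}). \tag{4}$$

The ratios between the integrals $\int_Ae^{-b_ix^2}dx$ are at least $\sqrt{2/3}$, for every $\rho\in(0,\infty]$. So each component has share at least $1/(2k)$ in $A$ if $s_0$ is small. •

In this example the normalizing constant changes with $s$, and counting the trimmed points detects the change. For censored data we need two *probability* densities that agree to high order.

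**Example 3.2.** Let $m=2k$, let $\varphi$ be the $N(1,1)$ density, and put

$$\psi(z,x):=\exp\Big(zx^2+\sum_{j=1}^{m-1}z^j(b_jx+c_j)\Big).$$

Let $\Psi(x)$ be the divided difference of $\psi(\cdot,x)$ at nodes $z_1,\dots,z_m$. It depends smoothly on the nodes and on $(b,c)$.

When all nodes vanish, $\Psi$ is the coefficient of $z^{m-1}$ in $\psi$. This is a polynomial in $x$ with leading term $x^{2m-2}/(m-1)!$. Order the parameters as $b_1,c_1,b_2,c_2,\dots$. The coefficient of $x^{2m-2-r}$ is a nonzero multiple of the $r$-th parameter plus a polynomial in the earlier ones. Thus the lower coefficients form a system of coordinates for $(b,c)$.

Impose the $2m-2$ equations

$$\Psi^{(r)}(0)=0\quad(0\le r\le 2m-4),\qquad \int\Psi\varphi=0 .$$

Since $\int x^{2m-3}\varphi>0$, they have a solution with nonsingular Jacobian when the nodes vanish. The implicit function theorem gives a smooth solution $(b,c)$ for all small nodes.

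Fix small distinct $\zeta_1,\dots,\zeta_k$ and use the nodes $\zeta_i$ and $\zeta_i+s$, with $0<s\le s_0$. In $s\Psi$, the coefficient of $\psi(\zeta_i+s,\cdot)$ is positive and that of $\psi(\zeta_i,\cdot)$ is negative. Both tend in absolute value to $\prod_{l\ne i}(\zeta_i-\zeta_l)^{-2}$ as $s\to0$.

Hence $s\Psi\varphi$ is the difference of two positive combinations of $k$ normal densities, with equal integrals. Dividing by the common integral gives mixtures $P_s^\pm$ with densities $f_s^\pm$. Their parameters are smooth in $s$ and coincide at $s=0$. Their weights are bounded below, and their means and variances are close to one. Moreover

$$d_{TV}(P_s^+,P_s^-)\asymp s,\qquad |f_s^+(x)-f_s^-(x)|\le Cs|x|^{4k-3}\quad\text{for }|x|\le1. \tag{5}$$

For $\rho\le 1$ we have $P_s^\pm(A)\asymp\rho$, and every component has share at least some $u_0(k)>0$ in $A$. •

## 4. Theoretical framework

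The main result is a quantitative form of identifiability from a window.

**Theorem 4.1.** *For every $m\ge2$ there is a constant $C_m$ with the following property. Let $G_1,\dots,G_m$ be nondegenerate normal laws on $\mathbb R^d$, for any $d$, with densities $g_i$. Let $h=\sum_{i\le m}c_ig_i\ne0$, with real $c_i$.*

*(a) For some index $j$ and every $t>0$,*
$$G_j\{|h|\le t\,\|h\|_1\,g_j\}\le C_m\,t^{1/(2m-2)}.$$

*(b) If $G_i(A)\ge b>0$ for every $i$, then*
$$\|h\|_1\le C_m\,b^{-(2m-1)}\int_A|h|.$$

*Neither exponent can be improved, for any $m$ or $d$.*

**Corollary 4.2.** *For every $d$, every window $A$ and all $\theta,\theta'\in\Theta(A,a,u)$,*

$$d_{TV}(P_\theta,P_{\theta'})\le C_k\,u^{-(4k-1)}\,a^{-(4k-2)}\,d_{TV}(P_\theta^A,P_{\theta'}^A).$$

With censored data no renormalization takes place, so the relevant sums have integral zero. This improves the exponent by one.

**Theorem 4.3.** *In the bounded setting, let $m\ge3$ and let $h=\sum_{i\le m}c_ig_i$ satisfy $\int h=0$. If $|A|>0$, then*

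$$\|h\|_1\le C_{m,d,R}\,|A|^{-(2m-2)}\int_A|h|.$$

### 4.1. Rates and asymptotics

The minimax risk on the worst window, for truncated data, is

$$\mathcal R_T:=\sup_A\ \inf_{\hat P}\ \sup_{\theta\in\Theta(A,a,u)}\ \sup_{Q:\,d_{TV}(Q,P_\theta^A)\le\varepsilon}E\,d_{TV}(\hat P,P_\theta).$$

The first supremum is over the windows for which (2) is nonempty. Define $\mathcal R_C$ in the same way for censored data. The class $\mathcal Y$ has finite Vapnik–Chervonenkis (VC) dimension $V_{k,d}$, by [8].

**Theorem 4.4 (Truncated data).** *Let $v:=\min\{V_{k,d},\,d^2\log 2N\}$. For all $d,a,u,\varepsilon$ and $N$,*

$$c_k\min\Big\{1,\ \frac{\varepsilon+N^{-1/2}}{a^{4k-2}}\Big\}\ \le\ \mathcal R_T\ \le\ \min\Big\{1,\ \frac{C_k}{u^{4k-1}}\cdot\frac{\varepsilon+\sqrt{v/N}}{a^{4k-2}}\Big\}.$$

*The estimator (3) attains the upper bound.*

**Theorem 4.5 (The value of censoring).** *Consider the bounded setting with $\varepsilon=0$. Fix $k\ge2$, $d$, $R$ and $u\le \min\{u_0(k),1/(2k)\}$. Uniformly in $N$, $n$ and $a\le a_0(k,d)$,*

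$$\mathcal R_T\asymp\min\Big\{1,\frac{a^{-(4k-2)}}{\sqrt N}\Big\},\qquad \mathcal R_C\asymp\min\Big\{1,\frac{a^{-(4k-3)}}{\sqrt{na}}\Big\}.$$

A window of probability $a$ retains about $N=na$ points. So for large samples the two risks differ by a factor of order $a$.

The same gap appears at a fixed parameter. Let $\mathcal I$, $\mathcal I_C$ and $\mathcal I_T$ be the Fisher information matrices at $\theta$ of one complete, one censored and one truncated observation. By Theorem 4.8 of [4], the estimator proposed there has asymptotic covariance $\mathcal I_C^{-1}$, evaluated at its limiting trimming region. The next result therefore bounds its efficiency for every linear function of the parameter.

**Theorem 4.6 (Efficiency).** *Let $\theta\in\Theta(A,a,u)$, $p=P_\theta(A)<1$ and $\pi_*=\min_i\pi_i$.*

*(a) In every dimension,*
$$\mathcal I_C\succeq p\,\mathcal I_T\succeq c_k\,\pi_*\,u^{8k-2}\,p^{8k-3}\,\mathcal I .$$

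*(b) In the bounded setting with $k\ge2$, we have $\mathcal I_C\succeq c_{k,d,R}\,\pi_*\,p^{8k-5}\,\mathcal I$.*

*The exponents $8k-3$ for $p\,\mathcal I_T$ and $8k-5$ for $\mathcal I_C$ cannot be lowered. Each is attained at a fixed $\theta$ as the window shrinks.*

**Remark 4.7.** The window may be chosen from the data. Take $n$ observations from $P_\theta$, and use (3) with the class $\mathcal Y_n$ and tolerance $1/n$. Put $\Delta=(d^2\log 2n+\log(1/\delta))/n$. With probability at least $1-\delta$, simultaneously for all unions $A$ of $k$ ellipsoids with $\theta\in\Theta(A,a,u)$,

$$d_{TV}(P_{\hat\theta},P_\theta)\le C_k\,u^{-(4k-1)}\,a^{-(4k-2)}\sqrt{\Delta/a}.$$

Both kinds of trimming region used in [4] have this form. •

### 4.2. Measures of robustness

For a fixed window, contamination outside it has no effect on (3). The effect of contamination inside it is described by

$$\omega(\varepsilon):=\sup_A\ \sup\{d_{TV}(P_\theta,P_{\theta'}):\ \theta,\theta'\in\Theta(A,a,u),\ d_{TV}(P_\theta^A,P_{\theta'}^A)\le\varepsilon\}.$$

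By the triangle inequality, no functional has worst-case bias below $\omega(\varepsilon)/2$. Any $\theta'\in\Theta(A,a,u)$ that fits $Q$ within $\varepsilon$ has bias at most $\omega(2\varepsilon)$. Corollary 4.2 and (4) give the exact order. For $a$ bounded below, use $A=\mathbb R^d$ in Example 3.1.

**Corollary 4.8 (Maximum bias).** *With constants depending only on $k$ and $u$,*
$$\omega(\varepsilon)\asymp\min\{1,\ \varepsilon\,a^{-(4k-2)}\}.$$

## 5. Discussion

The results quantify the choice between a small, clean core and a large, doubtful one. For truncated data, halving the retained probability multiplies the worst-case sample size by about $2^{8k-4}$, in the sense of the power law in Theorem 4.4. A contaminated fraction of order $a^{4k-2}$ inside the core can already produce a bias of constant order. On the other hand, for fixed $k$, $u$ and $a$, neither the bias factor nor the efficiency bound deteriorates with the dimension or with the overlap of the components. These facts support two choices made in [4]: enlarging the region step by step, and treating the trimmed points as censored.

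Several questions are not settled here. The constants come from compactness arguments and are not explicit in $k$. We have not determined the joint dependence of the sampling error on $a$ and $d$. Outside the bounded setting, our results only place the exponent for censored data between $4k-3$ and $4k-2$. Finally, we make no claim that (3) can be minimized efficiently.

## References

[1] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**: 323-375.

[2] Carbery, A., Christ, M. and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* **12**: 981-1015.

[3] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**: 233-248.

[4] Cuesta-Albertos, J.A., Matrán, C. and Mayo-Iscar, A. (2008). Robust estimation in the normal mixture model based on robust clustering. *J. R. Statist. Soc. B* **70**: 779-802.

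[5] Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *Proc. FOCS.*

[6] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**: 2844-2870.

[7] Kalai, A.T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proc. STOC.*

[8] Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* **54**: 169-176.

[9] Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. *Proc. FOCS.*

[10] Liu, H., Sridharan, D.N., Steurer, D. and Wiedmer, M. (2026). Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.

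[11] Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. *Proc. FOCS.*

[12] Nagarajan, S.G. and Panageas, I. (2020). On the analysis of EM for truncated mixtures of two Gaussians. *Proc. ALT*, 634-659.

[13] Nazarov, F. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* **5**: 663-717.

[14] Nazarov, F., Sodin, M. and Volberg, A. (2001). The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. arXiv:math/0108212.

[15] Tai, W.M. and Aragam, B. (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

[16] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[17] Van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

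[18] Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13**: 768-774.

[19] *Separation-dependent minimax rates for finite location-scale Gaussian mixtures.* Preprint, arXiv:2612.46005.

[20] *Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances.* Preprint, arXiv:2612.49006.

## 6. Appendix

Throughout, $m\ge2$, $\kappa:=2m-2$, and the $q_i$ are real polynomials of degree at most two. For a sum $F$ indexed by $\{1,\dots,m\}$, we write $F_S$ for the sum of the terms with index in $S$. We put $\operatorname{osc}_Iq=\sup_Iq-\inf_Iq$.

### 6.1. An inequality on the line

The first lemma is the count of zeros in [7]. We include a proof that allows equal variances.

**Lemma 6.1.** *A nonzero function $F=\sum_{i\le m}c_ie^{q_i}$ on $\mathbb R$ has at most $2m-2$ zeros.*

PROOF.- Multiplying by $e^{-Kx^2}$ with $K$ large, we may assume that the terms are multiples of normal densities. We use induction on $m$, the case of one term being trivial. Let $v$ be the smallest variance, attained by the first $r$ terms. Then $F$ is the convolution of $N(0,v)$ with a measure
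$$\nu=\sum_{i\le r}c_i\delta_{\mu_i}+\tilde F(y)\,dy,$$
where $\tilde F$ has $m-r$ terms.

If $\tilde F=0$, then $F$ is a positive function times a sum of real exponentials, and it has at most $m-1$ zeros. Otherwise, induction gives a real-rooted polynomial $p_0$ of degree at most $2(m-r)-2$ with $p_0\tilde F\ge0$. With $p(y)=p_0(y)\prod_{i\le r}(y-\mu_i)^2$, the measure $p\nu$ is nonnegative and nonzero.

Up to a positive factor, $F(vz)$ equals $\Phi(z):=\int e^{zy-y^2/(2v)}\nu(dy)$, and $p(\partial)\Phi>0$. By Rolle's theorem, each real linear factor of $p(\partial)$ reduces the number of zeros by at most one. Hence $\Phi$ has at most $\deg p\le 2m-2$ zeros. •

Let $\mathcal E(m,D)$ be the class of sums $F=\sum_{i\le m}p_ie^{q_i}$, where the $p_i$ are real polynomials of degree at most $D$.

**Lemma 6.2.** *(a) Each $F\in\mathcal E(m,D)$ is annihilated by*
$$(\partial-q_m')^{n_m}\cdots(\partial-q_1')^{n_1},\qquad n_i=2^{i-1}(D+1).$$
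*If $F\ne0$, it has fewer than $\sum n_i$ real zeros.*

*(b) Suppose that $\operatorname{osc}_{[0,1]}q_i\le M$ for all $i$ and $\sup_{[0,1]}|F|=1$. Then $|F(z)|\le Ce^{C|z|^2}$ on $\mathbb C$, with $C=C(m,D,M)$. Every sequence of such functions has a subsequence along which the $q_i'$ converge and $F$ converges locally uniformly on $\mathbb C$. The limit is nonzero and is annihilated by the limiting operator.*

PROOF.- The operator $\partial-q_i'$ differentiates $p_i$ and raises the degrees of the other coefficients by at most one. This gives the annihilator. Let $F_0=F,F_1,\dots$ be the successive images of $F$ under its first order factors. The last nonzero one is a multiple of some $e^{q_i}$. Since $\partial-q'=e^q\,\partial\, e^{-q}$, Rolle's theorem bounds the number of zeros.

In (b), the vector $Y=(F_0,\dots,F_{\sum n_i-1})$ solves $Y'=B(z)Y$ with $\|B(z)\|\le C(1+|z|)$. By Gronwall's inequality, $\|Y(z)\|\le C\|Y(0)\|e^{C|z|^2}$.

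Normalize for the moment by $\|Y(0)\|=1$. Any sequence then has a subsequence converging to a nonzero solution of a limiting system. The first coordinate of this solution determines the others, so it cannot vanish on $[0,1]$. Hence $\|Y(0)\|\le C\sup_{[0,1]}|F|$, and (b) follows. •

**Lemma 6.3.** *Let $D=0$.*

*(a) Every real zero of a limit $F_\infty$ in Lemma 6.2(b) has order at most $\kappa$. If one has order $\kappa$, then $F_\infty$ does not take both signs on $\mathbb R$.*

*(b) If $J\subset I$ are compact intervals and $\operatorname{osc}_Iq_i\le M$ for all $i$, then*
$$\sup_I|F|\le C(m,M)\,(|I|/|J|)^{\kappa}\sup_J|F|.$$

PROOF.- We use the classical fact that the backward heat flow splits a multiple zero into simple ones. Put $T_\tau F(x):=E\,F(x+\mathrm i\sqrt\tau Z)$, with $Z$ standard normal. For small $\tau$,

$$T_\tau e^q=(1+\tau q'')^{-1/2}\exp\Big(q-\frac{\tau\,(q')^2}{2(1+\tau q'')}\Big).$$

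So $T_\tau$ preserves the class in Lemma 6.1. By the bound in Lemma 6.2(b) and dominated convergence, $T_\tau F_\infty$ is a pointwise limit of functions in that class. Therefore it cannot take strictly alternating signs at $\kappa+2$ points.

Suppose that $F_\infty(x)\sim c(x-x_0)^r$ near $x_0$, say with $c>0$. As $\tau\to0$,
$$\tau^{-r/2}\,T_\tau F_\infty(x_0+\sqrt\tau y)\to c\,E(y+\mathrm iZ)^r .$$
The last expectation is the Hermite polynomial of degree $r$, which has $r$ simple real zeros. This gives $r+1$ points of alternating sign near $x_0$, so $r\le\kappa$.

If $r=\kappa$, the first and last of these signs are positive, because $\kappa$ is even. A point where $F_\infty<0$ would then supply one more alternation for small $\tau$. This proves (a).

For (b), take $I=[0,1]$ and $\sup_I|F|=1$. By (a) and compactness, $\max_{r\le\kappa}|F^{(r)}(x)|\ge c$ and $|F^{(\kappa+1)}(x)|\le C$ for all $x\in I$. Taylor's formula and the equivalence of norms on polynomials of degree $\kappa$ give
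$$\sup_J|F|\ge c|J|^\kappa-C|J|^{\kappa+1}.$$
This settles short intervals $J$. For longer ones, pass to a subinterval. •

The next lemma removes the terms whose exponents may be arbitrarily large. As in Nazarov's proof [13], it does so with first order operators. We call a nonempty set of indices $S$ *$(M,\eta)$-isolated on $I$* if

$$\operatorname{osc}_Iq_i\le M\quad(i\in S),\qquad \operatorname{osc}_I(q_l-q_i)\ge\eta\quad(i\in S,\ l\notin S).$$

**Lemma 6.4.** *If $F\in\mathcal E(m,D)$ and $S$ is $(M,\eta)$-isolated on $I$, then*
$$\sup_I|F_S|\le C(m,D,M,\eta)\sup_I|F|.$$

PROOF.- We use induction on the number of indices outside $S$, for all $D,M,\eta$ at once. There is nothing to prove if that number is zero. Otherwise take $I=[0,1]$ and $l\notin S$, and put
$$L:=\frac{\partial-q_l'}{1+\sup_I|q_l'|}.$$
The operator $L^{D+1}$ acts term by term and annihilates the $l$-th term.

Let $H\in\mathcal E(m,D')$ and let $K\subset I$ be an interval. By Lemma 6.2(a) applied to $H''$, the function $H$ is convex or concave on a subinterval of length $c|K|$. On the middle third of that subinterval, $|H'|\le C|K|^{-1}\sup_K|H|$. Also $|LH|\le|H'|+|H|$ on $I$. Using this $D+1$ times gives an interval $K$ with $|K|\ge c$ and
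$$\sup_K|L^{D+1}F|\le C\sup_I|F|.$$

The set $S$ is $(M,c\eta)$-isolated on $K$. So the induction hypothesis yields $\sup_K|L^{D+1}F_S|\le C\sup_I|F|$. It remains to prove that

$$\sup_I|F_S|\le C\sup_K|L^{D+1}F_S|. \tag{6}$$

Suppose that (6) fails along a sequence with $\sup_I|F_S|=1$. By Lemma 6.2(b) we may assume that $F_S\to F_\infty\ne0$. We may also assume that $K$ tends to a nondegenerate interval and that $L\to\lambda\partial-\ell$, where $\ell$ is affine and $\lambda+\sup_I|\ell|=1$. Then $(\lambda\partial-\ell)^{D+1}F_\infty=0$.

If $\lambda=0$, this forces $F_\infty=0$. If $\lambda>0$, then $q_l'$ converges and $F_\infty=pe^{q_l}$, with the limiting exponent and a polynomial $p\ne0$. In the limit $q_l'\ne q_i'$ for every $i\in S$. Comparing degrees shows that each $\partial-q_i'$ is injective on the polynomial multiples of $e^{q_l}$. But a product of these operators annihilates $F_\infty$. Both cases are contradictory. •

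**Proposition 6.5.** *Let $F=\sum_{i\le m}c_ie^{q_i}$ and let $S$ be $(M,\eta)$-isolated on $I$. For every measurable $E\subset I$ with $|E|>0$,*

$$\sup_I|F_S|\le C(m,M,\eta)\,(|I|/|E|)^{\kappa}\sup_E|F|.$$

PROOF.- By Lemma 6.1, applied to $F$ minus a constant, the set $\{x\in I:|F(x)|\le\sup_E|F|\}$ is a union of at most $4m+1$ intervals. So it suffices to treat an interval $E=J$.

We construct pairs $(T,K)$, where $T\supset S$ and $K$ is an interval with $J\subset K\subset I$, such that

$$\sup_K|F_T|\le C\,(|K|/|J|)^\kappa\sup_J|F|. \tag{7}$$

Start with $T=\{1,\dots,m\}$ and $K=J$. While $K\ne I$, apply one of two steps.

*Enlargement.* If $\max_{i\in T}\operatorname{osc}_Kq_i<M+m$, enlarge $K$ continuously until this maximum equals $M+m$ or $K=I$. Lemma 6.3(b) preserves (7).

*Reduction.* Otherwise one of the intervals $(M+r,M+r+1)$, $0\le r<m$, contains none of the numbers $\operatorname{osc}_Kq_i$, $i\in T$. Replace $T$ by $\{i\in T:\operatorname{osc}_Kq_i\le M+r\}$. This proper subset contains $S$ and is $(M+m,1)$-isolated on $K$ within $T$. Lemma 6.4 preserves (7).

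There are fewer than $m$ reductions, so we reach $K=I$ in at most $2m$ steps. A last application of Lemma 6.4 passes from $T$ to $S$. •

### 6.2. Passing to all dimensions

For $h=\sum_{i\le m}c_ig_i$ on $\mathbb R^d$ and a nonempty set of indices $S$, define

$$U:=\frac{\min_{T\supset S}|h_T|}{\max_{i\in S}g_i},\qquad V:=\frac{|h|}{\min_{i\in S}g_i}. \tag{8}$$

Note that $U\le V$. Components that are far apart in $\mathbb R^d$ may be indistinguishable along a particular line. The minimum over $T$ makes the next lemma insensitive to this.

**Lemma 6.6.** *For every normal law $\mu$, every $t>0$ and every $\lambda>1$,*

$$\mu\{U>C_m\lambda^\kappa t\}\le\mu\{V\ge t\}^\lambda. \tag{9}$$

*In particular, if $\mu\{U>s\}\ge1/8$, then*

$$\mu\{V<t\}\le C_m(t/s)^{1/\kappa}\quad\text{for all }t>0. \tag{10}$$

PROOF.- Let $I$ be a segment and let $E\subset I$ have positive length. Join $i$ and $l$ when $\operatorname{osc}_I\log(g_i/g_l)<1$. Let $K$ be a connected component of this graph containing some $j\in S$. For the sum $h/g_j$, the set $K$ is $(m,1)$-isolated on $I$. By Proposition 6.5,
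$$|h_K|\le C(|I|/|E|)^\kappa\,\big(\sup_EV\big)\,g_j\quad\text{on }I.$$
The union of the components that meet $S$ is a set $T\supset S$. Adding over them gives

$$\sup_IU\le C_m(|I|/|E|)^\kappa\sup_EV, \tag{11}$$

where we take $C_m\ge1$.

We now use the geometric Kannan–Lovász–Simonovits lemma of [14]. Let $\mu$ be a probability with log-concave density on a compact convex set $W$, and let $B\subset W$ be closed. Let $B_\lambda$ consist of the $x\in B$ such that $|B\cap I|\ge(1-1/\lambda)|I|$ for every segment $I\subset W$ containing $x$. The lemma states that $\mu(B_\lambda)\le\mu(B)^\lambda$.

Apply it to our $\mu$ conditioned on a ball $W$, with $B=\{V\ge t\}\cap W$. By (11), $B_\lambda$ contains $\{U>C_m\lambda^\kappa t\}\cap W$. Letting $W$ increase to $\mathbb R^d$ gives (9).

For (10), put $\lambda=(s/(C_mt))^{1/\kappa}$. If $\lambda\le1$ the claim is trivial. Otherwise $\mu\{V<t\}\le1-8^{-1/\lambda}\le(\log8)/\lambda$. •

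Let $\gamma=N(0,I_d)$, and let $E$ now denote integration with respect to $\gamma$. On polynomials of degree at most two put $\langle q,r\rangle=E[\nabla q\cdot\nabla r]$. For $q=\frac12x^TBx+b^Tx+c$ this gives $\|q\|^2=\|B\|_F^2+\|b\|^2$. Every normal law can be written as $e^q\gamma$. Let $H$ denote the $L^2$ distance between square roots of densities. We need three standard facts.

**Lemma 6.7.** *Let $G=e^q\gamma$ and $\tilde G=e^{\tilde q}\gamma$ be normal laws. There are absolute constants $\eta_0$ and $C$ such that:*

*(a) If $\|q\|\le1/50$, then $Ee^{sq}\le2$ for $|s|\le4$. Moreover $\gamma(B)\le2G(B)^{1/2}$ and $G(B)\le2\gamma(B)^{1/2}$ for every Borel set $B$.*

*(b) If $H(G,\gamma)\le\eta_0$, then $\|q\|\le1/100$.*

*(c) If $\|q\|,\|\tilde q\|\le1/50$, then $H(G,\tilde G)\le C\|q-\tilde q\|$.*

PROOF.- Diagonalizing the quadratic part gives $\log Ee^{s(q-Eq)}\le s^2\|q\|^2$ whenever $|s|\,\|q\|\le1/2$. Since $Ee^q=1$, also $|Eq|\le\|q\|^2$. These bounds and the Cauchy–Schwarz inequality give (a).

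If $G=N(\mu,\operatorname{diag}(\lambda_r))$, then
$$1-\tfrac12H^2(G,\gamma)=\prod_r\Big(\frac{2\sqrt{\lambda_r}}{1+\lambda_r}\Big)^{1/2}\exp\Big(-\frac{\mu_r^2}{4(1+\lambda_r)}\Big).$$
So a small $H$ makes $\sum_r(\lambda_r-1)^2+\|\mu\|^2$ small, uniformly in $d$. This gives (b).

For (c), put $r=q-\tilde q$. Bounding $H^2$ by the symmetrized Kullback divergence and using Hölder's inequality,
$$H^2\le E[(r-Er)(e^q-e^{\tilde q})]\le\|r-Er\|_{L^4}\,H\,\|e^{q/2}+e^{\tilde q/2}\|_{L^4}\le C\|r\|H.\quad\bullet$$

PROOF OF THEOREM 4.1.- Constants depend only on $m$ unless indicated. Join $i$ and $l$ when $H(G_i,G_l)<\eta_0/m$, and call the connected components *clusters*. Fix a cluster $S$ with $\sigma:=\|h_S\|_1>0$, and fix $j\in S$. We shall prove that

$$G_j\{|h|\le t\sigma g_j\}\le Ct^{1/\kappa}\quad\text{for all }t>0. \tag{12}$$

By affine invariance we may take $G_j=\gamma$. Put $q_i=\log(g_i/g_j)$. Lemma 6.7(b) and (c) give

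$$\|q_i\|\le1/100,\qquad\|q_l-q_i\|\ge c\qquad(i\in S,\ l\notin S). \tag{13}$$

The functions $w_+:=\max_{i\in S}e^{q_i}$ and $w_-:=\max_{i\in S}e^{-q_i}$ are at least one, and $Ew_\pm^4\le2m$.

*Step 1: the cluster alone.* Let $U_0,V_0$ be the functions (8) for the sum $h_S$. Then
$$|h_S|/g_j=w_+U_0=V_0/w_- .$$
Put $t_0=\inf\{t>0:\gamma\{V_0\ge t\}\le1/2\}$. By (9), $\gamma\{U_0>C\lambda^\kappa t\}\le2^{-\lambda}$ for $t>t_0$ and $\lambda>1$. Hence $\|U_0\|_{L^4}\le Ct_0$, and
$$\sigma\le\|h_S/g_j\|_{L^2}\le Ct_0 .$$

Conversely, $\gamma\{V_0\ge t_0/2\}>1/2$ and $\gamma\{w_+w_->C\}\le1/4$. Thus $\gamma\{U_0>ct_0\}\ge1/4$, which gives $\sigma\ge ct_0$. It follows that

$$\int h_S^2/g_j\le C\sigma^2. \tag{14}$$

By (10), we also have

$$\gamma\{|h_S|<s\sigma g_j\}\le\gamma\{V_0<\sqrt s\,\sigma\}+\gamma\{w_->s^{-1/2}\}\le Cs^{1/(2\kappa)}\quad(0<s\le1). \tag{15}$$

*Step 2: the other clusters rarely cancel it.* We claim that for every $\delta>0$ there is $s=s(m,\delta)>0$ such that

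$$\gamma\{|h_T|\le s\sigma g_j\}\le\delta\quad\text{for every }T\supset S. \tag{16}$$

If $S$ contains every index, this follows from (15). Otherwise choose a polynomial $r$ of degree at most two with
$$\|r\|=1/200,\qquad |\langle r,q_l-q_i\rangle|\ge c\qquad(i\in S,\ l\notin S).$$
Such an $r$ exists by (13). Indeed, there are at most $m^2$ differences and they span a space of dimension at most $m$, so a random direction in that space works with positive probability.

Let $Z\sim\gamma$ and consider the random segment
$$X_t:=Z+t\,\nabla r(Z),\qquad0\le t\le1 .$$
If $\nabla r(x)=Bx+b$, then $X_t\sim N(tb,(I_d+tB)^2)$. This law has the form $e^q\gamma$ with $\|q\|\le1/50$, so Lemma 6.7(a) applies to it. Each $q_i(X_t)$ is a polynomial of degree at most two in $t$. We make three observations.

* For $i\in S$, the values $q_i(X_t)$ at $t=0,\frac12,1$ are bounded in probability, uniformly, by Lemma 6.7(a). Hence so is $\operatorname{osc}_{[0,1]}q_i(X_t)$.
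* For $q=q_l-q_i$ with $i\in S$ and $l\notin S$, the derivative of $q(X_t)$ at $t=0$ is $\xi=\nabla q(Z)\cdot\nabla r(Z)$. This is a polynomial of degree at most two in $Z$, with $E|\xi|\ge|\langle q,r\rangle|\ge c$. The Carbery–Wright inequality [3] gives $\Pr\{|\xi|\le\epsilon E|\xi|\}\le C\sqrt\epsilon$. Moreover $\operatorname{osc}_{[0,1]}q(X_t)\ge|\xi|/4$.
* The value $|h_S(Z)|/g_j(Z)$ is bounded below by (15).

Given $\delta'>0$, there are therefore $M,\eta,s'$, depending only on $m$ and $\delta'$, with the following property. With probability at least $1-\delta'$, the set $S$ is $(M,\eta)$-isolated along the segment and $|h_S(Z)|\ge s'\sigma g_j(Z)$. On this event, Proposition 6.5 applied to $h_T/g_j$ gives
$$\big|\{t\in[0,1]:|h_T(X_t)|\le s\sigma g_j(X_t)\}\big|\le C(m,\delta')\,s^{1/\kappa}.$$

By Fubini's theorem, for some $t$ the event in braces has probability at most $\delta'+C(m,\delta')s^{1/\kappa}$. Lemma 6.7(a) then gives
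$$\gamma\{|h_T|\le s\sigma g_j\}\le2\big(\delta'+C(m,\delta')s^{1/\kappa}\big)^{1/2}.$$
Choosing first $\delta'$ and then $s$ proves (16).

*Step 3: the sharp exponent.* Let $U,V$ be the functions (8) for the full sum $h$. By (16) with $\delta=2^{-m-2}$ and the moment bound on $w_+$, we have $\gamma\{U>c\sigma\}\ge1/2$.

For $l\in S$, let $\mu_l$ be the normal law proportional to $e^{-q_l}\gamma$. Its normalizing constant is at most $2$. By the Cauchy–Schwarz inequality, $\mu_l(B)\ge\gamma(B)^2/2$ for every Borel set $B$. Thus $\mu_l\{U>c\sigma\}\ge1/8$, and (10) applies to $\mu_l$. Since $w_-\le\sum_{l\in S}e^{-q_l}$,
$$E\big[w_-1_{\{V<t\sigma\}}\big]\le Ct^{1/\kappa}\quad\text{for all }t>0.$$

Now $V=w_-|h|/g_j$. Splitting according to $2^r\le w_-<2^{r+1}$, we obtain
$$\gamma\{|h|\le t\sigma g_j\}\le\sum_{r\ge0}2^{-r}\,C\,(2^{r+1}t)^{1/\kappa}\le Ct^{1/\kappa},$$
because $\kappa\ge2$. This proves (12).

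*Step 4: conclusion.* Some cluster has $\sigma\ge\|h\|_1/m$, which gives (a). If $G_j(A)\ge b$, take $t=(b/2C)^\kappa$ in (12). Then

$$\int_A|h|\ge t\sigma b/2=c\,b^{\kappa+1}\sigma, \tag{17}$$

which gives (b).

For sharpness, take $h=(1-e^{-x_1^2})^{m-1}e^{-\|x\|^2/2}$ and $A=\{|x_1|\le\rho\}$. As $\rho\to0$, every $G_i(A)$ has order $\rho$, while $\int_A|h|/\|h\|_1$ has order $\rho^{2m-1}$. So the exponent in (b) is optimal. A better exponent in (a) would improve it, so (a) is optimal too. •

We record a by-product. With $A=\mathbb R^d$, (17) gives $\|h_S\|_1\le C\|h\|_1$ for every cluster $S$. Adding (14) over the clusters, we get

$$\int\frac{h^2}{\sum_ig_i}\le C_m\|h\|_1^2. \tag{18}$$

PROOF OF COROLLARY 4.2.- Assume that $p=P_\theta(A)\le p'=P_{\theta'}(A)$, and put $h=f_\theta-(p/p')f_{\theta'}$. Each of its $2k$ components gives $A$ probability at least $up$. We have
$$\int_A|h|=2p\,d_{TV}(P_\theta^A,P_{\theta'}^A),\qquad \|f_\theta-f_{\theta'}\|_1\le\|h\|_1+\Big|\int h\Big|\le2\|h\|_1 .$$
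Apply Theorem 4.1(b) with $m=2k$ and $b=up$, and use $p\ge a$. •

### 6.3. Sums with integral zero

We use van der Corput's sublevel estimate [2]. If $|F^{(r)}|\ge\lambda$ on an interval, with $r\geq1$, then the part of that interval where $|F|\le t$ has length at most $C_r(t/\lambda)^{1/r}$.

PROOF OF THEOREM 4.3.- Let $\mathcal H$ be the set of sums in the statement with $\|h\|_1=1$. It suffices to prove that

$$|\{x\in\overline B(0,R):|h(x)|\le t\}|\le Ct^{1/(\kappa-1)}\qquad(h\in\mathcal H,\ t>0). \tag{19}$$

Indeed, the choice $t=(|A|/2C)^{\kappa-1}$ then gives $\int_A|h|\ge c|A|^\kappa$. We may assume $t\le1$.

*Compactness.* Let $x$ range over a bounded set and let $v$ be a unit vector. Apply Proposition 6.5 on the segment from $x$ to $x+2v$, with $S$ the set of all indices. It gives $|h(x)|\le C\int_1^2|h(x+sv)|\,ds$. Averaging over $v$ shows that $\mathcal H$ is locally bounded. Lemma 6.2(b) and Cauchy's estimates then bound all directional derivatives, hence all partial derivatives. So the closure $\overline{\mathcal H}$ is compact for locally uniform convergence of all derivatives.

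By (18) and the Cauchy–Schwarz inequality, the integrals $\int_{\|x\|>\rho}|h|$ tend to zero uniformly on $\mathcal H$ as $\rho\to\infty$. Thus each $h_\infty\in\overline{\mathcal H}$ has $\|h_\infty\|_1=1$ and $\int h_\infty=0$, and it takes both signs. Its restriction to a line is either zero or a multiple of a limit covered by Lemma 6.3(a).

By compactness, it suffices to prove (19) for $x$ near a given point $x_0$ and $h$ near a given $h_\infty$. The order $r$ to which $h_\infty$ vanishes at $x_0$ is at most $\kappa$, by Lemma 6.3(a).

*The case $r<\kappa$.* Some derivative $\partial_v^rh$ is bounded away from zero near $x_0$. For $r=0$ the claim is trivial. For $r\geq1$, the sublevel estimate on lines parallel to $v$ gives (19).

*The case $r=\kappa$.* Let $P$ be the leading homogeneous Taylor polynomial of $h_\infty$ at $x_0$. Suppose that $P=c\ell^\kappa$ for a linear form $\ell$. By Lemma 6.3(a), $h_\infty/c\ge0$ on every line through $x_0$ whose direction is not in $\ker\ell$. These lines are dense, so $h_\infty$ would have one sign. This is impossible.

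Consequently, the linear forms $\partial_v^{\kappa-1}P$ with $P(v)\ne0$ are not all multiples of one form $\ell$. If they were, every $w\in\ker\ell$ would satisfy $\partial_v^{\kappa-1}\partial_wP=0$ for all $v$. Then $\partial_wP=0$, and $P=c\ell^\kappa$.

Choose $v_1,v_2$ with $P(v_i)\neq0$ that give independent forms, and put $u_i=\partial_{v_i}^{\kappa-1}h$. There is a ball $W'$ centred at $x_0$ on which the following hold, uniformly for $h$ near $h_\infty$:

* the $u_i$ are Lipschitz;
* $u_i$ is strictly monotone in the direction $v_i$;
* $|\{x\in W':|u_1|,|u_2|\le\rho\}|\le C\rho^2$ for every $\rho>0$.

The last property holds because $u_1,u_2$, completed by linear coordinates, form a uniformly bi-Lipschitz chart. Let $W$ be the concentric ball of half the radius. Up to a null set, $\{x\in W:|h|\le t\}$ is covered by the sets
$$E_{i,\rho}=\{x\in W:\ |h|\le t,\ \ |u_1|,|u_2|\le\rho,\ \ |u_i|>\rho/2\},$$
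with $i=1,2$ and dyadic $\rho\le C$.

A line parallel to $v_i$ that meets $E_{i,\rho}$ contains a segment of length $c\rho$ in $\{x\in W':|u_1|,|u_2|\le2\rho\}$. So these lines form a family of $(d-1)$-dimensional measure at most $C\rho$. On each of them, the part of $W$ where $|u_i|>\rho/2$ consists of at most two intervals. The sublevel estimate gives
$$|E_{i,\rho}|\le C\rho\,(t/\rho)^{1/(\kappa-1)}.$$
Since $\kappa\ge4$, the sum over dyadic $\rho$ converges. This proves (19). •

### 6.4. The statistical results

For the lower bounds we use Le Cam's two-point method [16]. If the laws of the whole sample under two parameters are at total variation distance at most $1/2$, then the minimax risk is at least a constant times the distance between the two mixtures.

PROOF OF THEOREM 4.4.- By the definition of $\hat\theta$,

$$\sup_{B\in\mathcal C}|P_{\hat\theta}^A(B)-P_\theta^A(B)|\le2\varepsilon+2\sup_{B\in\mathcal C}|Q_N(B)-Q(B)|+1/N. \tag{20}$$

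For $\mathcal C=\mathcal Y$, the left side is $d_{TV}(P_{\hat\theta}^A,P_\theta^A)$. The supremum on the right has mean at most $C\sqrt{V_{k,d}/N}$; see [17].

Now let $\mathcal C=\mathcal Y_N$. On $A$, write the difference of the two conditional densities as $h=\sum s_ie^{q_i}$. Where the set $\{h>0\}$ and its rounded version disagree, $|h|\le(2k/N)\max_le^{q_l}$. Since $\int_A\max_le^{q_l}\le2$, the left side of (20) is at least $d_{TV}(P_{\hat\theta}^A,P_\theta^A)-4k/N$.

The trace of a set of $\mathcal Y_N$ on $N$ points is determined by the inequalities $q_i-q_l\ge\log(r/N)$, $1\le r\le N$, at those points. These are at most $4k^2N^2$ linear inequalities in $k(d+1)(d+2)$ coefficients. Hence the logarithm of the number of traces is at most $C_kd^2\log2N$. By symmetrization, the supremum on the right of (20) has mean at most $C_k\sqrt{d^2\log(2N)/N}$. In both cases, Corollary 4.2 gives the upper bound.

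For the lower bound, use Example 3.1. If $a\le a_1(k)$, take $\rho=a/a_1$, with $a_1$ so small that $P_s(A)\ge a$. We make two choices of $s$.

* With $s=c\min\{1,a^{-(4k-2)}N^{-1/2}\}$, (4) gives $\chi^2(P_s^A,P_0^A)\le1/(10N)$. Le Cam's method gives $\mathcal R_T\ge cs$.
* With $s=c\min\{1,a^{-(4k-2)}\varepsilon\}$, the law $Q=P_0^A$ is admissible under both parameters. Again $\mathcal R_T\ge cs$.

If $a>a_1$, take $A=\mathbb R^d$. The curve $P_s$ has bounded Fisher information, so $H(P_s,P_0)\le Cs$, and the same two choices work. •

PROOF OF THEOREM 4.5.- The assertion on $\mathcal R_T$ follows from the preceding proof, because Example 3.1 lies in the bounded setting.

For censored data, put $p=P_\theta(A)$, so that $|A|\ge cp$. The sets $A\cap B$, $B\in\mathcal Y$, form a VC class with envelope $1_A$. By Theorem 2.14.1 of [17],
$$E\sup_{B\in\mathcal Y}|P_n(A\cap B)-P_\theta(A\cap B)|\le C\sqrt{p/n}.$$
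Arguing as in (20), we get $E\int_A|f_{\hat\theta}-f_\theta|\le C\sqrt{p/n}$. Theorem 4.3 with $m=2k$ bounds the risk by
$$Cp^{-(4k-2)}\sqrt{p/n}\le Ca^{-(4k-3)}/\sqrt{na}.$$

For the lower bound, use Example 3.2 with $\rho\asymp a$ chosen so that $P_s^\pm(A)\ge a$. By (5), the $\chi^2$ divergence between the two censored laws is
$$\int_A\frac{(f_s^+-f_s^-)^2}{f_s^-}+\frac{\big(\int_A(f_s^+-f_s^-)\big)^2}{P_s^-(A^c)}\le Cs^2a^{8k-5}.$$
Apply Le Cam's method with $s=c\min\{1,a^{-(4k-3)}(na)^{-1/2}\}$. •

PROOF OF THEOREM 4.6.- Let $h$ be the derivative of $f=f_\theta$ in a direction $v$. Put $\lambda=p^{-1}\int_Ah$ and $\tilde h=h-\lambda f$. Since $\int h=0$,

$$v^T\mathcal Iv=\int\frac{h^2}f\le\int\frac{\tilde h^2}f,\qquad v^T\mathcal I_Cv\ge\int_A\frac{h^2}f\ge\int_A\frac{\tilde h^2}f=p\,v^T\mathcal I_Tv .$$

The function $\tilde h$ is the limit, pointwise and in $L^1$, of $(f_{\theta+sv}-(1+s\lambda)f)/s$. These are sums of $2k$ normal densities. So Theorem 4.1(b) passes to the limit, and so does (18), by Fatou's lemma. Using $f\ge\pi_*\sum g_i$, we obtain

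$$\int_A\frac{\tilde h^2}f\ge\frac1p\Big(\int_A|\tilde h|\Big)^2\ge c\,\frac{(up)^{8k-2}}p\|\tilde h\|_1^2\ge c\,\pi_*u^{8k-2}p^{8k-3}\int\frac{\tilde h^2}f .$$

This is (a). For (b), apply the same chain to $h$. Its difference quotients have integral zero, so Theorem 4.3, with $R+1$ in place of $R$, gives $\int_A|h|\ge cp^{4k-2}\|h\|_1$.

For sharpness, the tangent to the curve in Example 3.1 satisfies $p\,v^T\mathcal I_Tv\le C\rho^{8k-3}$, by (4). The difference of the tangents to the two curves in Example 3.2 satisfies $v^T\mathcal I_Cv\le C\rho^{8k-5}$, by (5). In both cases $p\asymp\rho$, while $v^T\mathcal Iv$ is positive and does not depend on $\rho$. •

PROOF OF REMARK 4.7.- Consider the sets $A$ and $A\cap B$, where $A$ is a union of $k$ ellipsoids and $B\in\mathcal Y_n$. By the counting argument above, the logarithm of their number of traces on $2n$ points is at most $C_kd^2\log2n$. The relative deviation inequality of Vapnik and Chervonenkis (Theorem 5.1 in [1]) gives, with probability at least $1-\delta$ and for all such sets $D$,
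$$|P_n(D)-P_\theta(D)|\le C_k\big(\sqrt{P_\theta(D)\Delta}+\Delta\big).$$
If $\Delta\le c_ka$, it follows that $|P_n^A(B)-P_\theta^A(B)|\le C_k\sqrt{\Delta/a}$ whenever $P_\theta(A)\ge a$. The argument of (20) and Corollary 4.2 complete the proof. If $\Delta>c_ka$, the bound is trivial. •
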